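# Submodular Function Maximization with Local Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chekuri and Quanrud [CQ19] showed that the multilinear relaxation of a monotone submodular function can be approximated to within $1-1/e-\varepsilon$ under packing constraints in polylogarithmically many parallel rounds. Each round of their algorithm, and of its improvement by Ene, Nguyen and Vladu [ENV19], aggregates information from the entire instance. We ask how much of the instance a variable needs to see. We give deterministic distributed algorithms with the same ratio in which a variable communicates only with the constraints and the terms of the objective that contain it. If the constraint matrix has at most $\Delta$ nonzeros per row and $k$ per column, then $O(\varepsilon^{-2}\log(\Delta/\varepsilon)\log(k/\varepsilon))$ rounds suffice, whatever the size of the instance and the spread of its coefficients. For fixed $k$ and $\varepsilon$, we reduce this to $O(\log\Delta/\log\log\Delta)$ rounds, which is optimal for any constant ratio.

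We also show that $1-1/e$ is the exact limit of local algorithms. Any larger constant requires $\Omega(\log n)$ rounds, even with bounded degrees and unlimited computation. For linear objectives our algorithms achieve $1-\varepsilon$, and to our knowledge both round bounds are new for general packing LPs as well.

## 1 Introduction

Let $\mathcal N$ be a ground set of $n$ elements. A function $f:2^{\mathcal N}\to\mathbb R$ is *submodular* if the marginal value $f(S+j)-f(S)$ of an element $j\notin S$ never increases as $S$ grows. All our set functions are monotone and vanish on the empty set. The *multilinear extension* $F(x)$ is the expected value of $f$ on a random set that contains each $j$ independently with probability $x_j$. The continuous greedy algorithm maximizes $F$ over a solvable polytope to within $1-1/e$ [CCPV11], and this ratio is optimal for efficient algorithms [NW78, F98].

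Balkanski and Singer [BS18] began the study of the number of adaptive rounds needed for submodular maximization. Chekuri and Quanrud [CQ19] connected this question to parallel algorithms for positive LPs. For $A\in[0,1]^{m\times n}$ they considered the problem

$$\text{maximize } F(x)\quad\text{s.t.}\quad Ax\le \mathbf 1,\quad x\in[0,1]^{\mathcal N}, \tag{Pack-ML}$$

and obtained the ratio $1-1/e-\varepsilon$ in $O(\varepsilon^{-4}\log^2 m\log n)$ rounds. Ene, Nguyen and Vladu [ENV19] improved this to $O(\varepsilon^{-2}\log(n/\varepsilon)\log m)$. Both algorithms are centrally coordinated. They need an estimate of the optimum value $\mathrm{OPT}$, the current objective value, and the sum of the weights of all constraints.

For linear objectives such coordination is unnecessary. Following Papadimitriou and Yannakakis [PY93], a line of work solves packing LPs by passing messages between variables and the constraints they appear in [BBR04, KMW06, AK08]. Kuhn, Moscibroda and Wattenhofer [KMW06] achieve $1-\varepsilon$ with short messages in $O(\varepsilon^{-4}\log\Gamma_p\log\Gamma_d)$ rounds, where $\Gamma_p$ and $\Gamma_d$ depend on the degrees and on the spread of the coefficients. Decentralized versions of continuous greedy [MHK18, RAS+19], in contrast, rely on consensus across the network, and their round bounds grow with its size.

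This suggests two questions. Can $1-1/e$ be approached when each variable sees only a neighborhood whose radius is independent of $n$? And since a node with unlimited computation escapes the hardness results above, can local algorithms do better than $1-1/e$?

**Our contribution.** We answer both questions. Let $f(S)=\sum_v f_v(S\cap\mathcal N_v)$, where each *term* $f_v$ is monotone submodular on some $\mathcal N_v\subseteq\mathcal N$. The *network* has a node for each element, term and constraint. Element $j$ is adjacent to term $v$ if $j\in\mathcal N_v$. It is adjacent to constraint $i$, written $j\sim i$, if $A_{ij}>0$.

We work in the LOCAL model [L92]. In each round, nodes exchange messages with their neighbors and then compute freely. Initially a term knows its function, a constraint knows its row, and an element knows its column. All nodes know $\varepsilon$ and two bounds:

- $\Delta\ge2$ bounds the row sums of $A$. Any bound on the number of nonzeros per row will do.
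- $k\geq 1$ bounds the number of nonzeros per column.

At the end, element $j$ outputs $x_j$. We place no restriction on the number or the size of the terms.

**Theorem 1.1.** *For every $\varepsilon\in(0,1/4]$ there are deterministic LOCAL algorithms for (Pack-ML) with the following properties.*

- *They output a feasible $x$ with $F(x)\ge(1-1/e-\varepsilon)\mathrm{OPT}$. If all terms are modular, then $F(x)\ge(1-\varepsilon)\mathrm{OPT}$.*
- *The first takes $O\big(\varepsilon^{-2}\log(\Delta/\varepsilon)\log(k/\varepsilon)\big)$ rounds.*
- *The second has a parameter $K\ge2$ and takes*
$$O\Big(\frac{\log\Delta}{\varepsilon\log K}+\frac{Kk}{\varepsilon^5}\log\frac{Kk}{\varepsilon}\Big)$$
*rounds. If $\varepsilon,c>0$ are fixed and $k\le\log^{1-c}\Delta$, then $K=\max\{2,\log^{c/2}\Delta\}$ gives $O(\log\Delta/\log\log\Delta)$.*
- *Each message consists of $O(1)$ real numbers, and each term evaluates the gradient of its multilinear extension $O(1)$ times per round.*

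Partition matroids, matchings, and intersections of a constant number of them all have $k=O(1)$. In this regime both the round bound and the ratio are optimal.

**Theorem 1.2.** *The following hold for randomized LOCAL algorithms that output feasible solutions, even when $f$ is a coverage function and the constraints form a partition matroid.*

1. *Any constant expected ratio requires $\Omega(\log\Delta/\log\log\Delta)$ rounds.*
2. *For each fixed $\varepsilon>0$, an expected ratio of $1-1/e+\varepsilon$ requires $\Omega(\log n)$ rounds, on networks whose degrees are bounded in terms of $\varepsilon$ alone.*

The first part is a short reduction from the matching lower bound of [KMW16]. The second is tight: a standard network decomposition achieves $1-\varepsilon$ in logarithmically many rounds (Remark 6.1).

The usual oblivious rounding schemes are local. In particular, the guarantees of Theorem 1.1 hold in expectation for integral solutions under a partition matroid, which includes submodular welfare (Section 7).

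**Remark 1.3.** For packing LPs, our first bound improves the $\varepsilon^{-4}$ of [KMW06] to $\varepsilon^{-2}$, up to factors of $\log(1/\varepsilon)$, and removes the dependence on the coefficients. Better dependence on $\varepsilon$ was known for matchings [AKO18] and for column-sparse LPs [LOW24], with bounds that still depend on the coefficients. The bound $O(\log\Delta/\log\log\Delta)$ was known for ratios near $1/2$ for weighted matching and near $1$ for unweighted matching [BCGS17], and for $(k+\varepsilon)$-approximate covering [BCS17, BEKS19]. We know of no earlier $(1-\varepsilon)$-approximation in $o(\log\Delta)$ rounds for general packing LPs with constant $k$.

**Remark 1.4.** Like the deterministic algorithms of [CQ19, ENV19], ours use exact gradients and real arithmetic, which the LOCAL model permits. When $k$ is as large as $\Delta$, a gap remains between $\log\Delta/\log\log\Delta$ and $\log^2\Delta$.

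### 1.1 Technical overview

Each constraint keeps a price that grows exponentially with its load, as in [BBR04, AK08]. An element increases its coordinate only when its marginal value exceeds the price it faces, so the gain in $F$ pays for the growth of the prices.

We replace central coordination by letting all prices *depreciate* at a fixed rate. If prices dominate marginal values, then weak duality shows that their sum is at least $\mathrm{OPT}-F(x)$. Restoring what depreciation removes therefore forces $F$ to grow at a rate of about $\mathrm{OPT}-F(x)$. This is the differential inequality of continuous greedy, and it holds although no node knows either side of it.

A constraint does not know the right scale for its price, and climbing to that scale from a safe initial value would take too long. We start prices at zero and let each request deposit a small fraction of its value. This resembles the additive term in online primal-dual algorithms [BN09]. A constraint may now become overloaded, but in that case its early deposits have grown so much that the corresponding requests must have had little value. We discard them at the end, much as in streaming algorithms for matching [PS17, GW19].

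It remains to choose the sizes of the requests. Our first rule is the multiplicative step of [MRWZ16] with the look-ahead gradient of [ENV19]. The new point is that the deposits bound the load of the elements that are still growing, even though the total load has no such bound.

Our second rule multiplies a request by $K$ after a success and divides it by $K$ after a failure, following [G16, BCGS17]. Here submodularity causes a difficulty. An element may fail because its marginal value would collapse if the other requests were granted, while those requests fail too. The solution then does not move, and the failure leaves no trace. We resolve this in the analysis by applying weak duality at a *random* point that includes each past vector of requests with probability $\varepsilon/(2K)$. In expectation this point is worth barely more than the current solution. Yet an element that has failed often is very likely to have a small marginal value there.

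**Organization.** Section 2 gives background and the duality lemma. Section 3 describes the price mechanism and three conditions under which it succeeds. Sections 4 and 5 verify these conditions for the two rules, which proves Theorem 1.1. Section 6 proves Theorem 1.2, and Section 7 discusses rounding.

## 2 The multilinear relaxation on a network

**Preprocessing.** We add the constraints $x_j\le1$ to $A$ and call them *box rows*. Element $j$ simulates its own box row. This increases $k$ by one, and in Sections 2–5 the symbol $k$ denotes the increased value.

Let $F_v$ be the multilinear extension of $f_v$, so that $F=\sum_vF_v$. We extend $F_v$ to the nonnegative orthant linearly if $f_v$ is modular, and by $F_v(x)=F_v(x\wedge\mathbf 1)$ otherwise. We write $F'(x)$ for the vector of right partial derivatives. Element $j$ can learn $F'_j(x)$ in two rounds by consulting its terms. We set $\chi=0$ if all terms are modular and $\chi=1$ otherwise.

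**Lemma 2.1.** *Let $\mathbf 0\le x\le x'$, $d\ge\mathbf 0$ and $c\ge1$.*

1. *$F'(x)\ge F'(x')\ge\mathbf 0$, and $F(x+d)-F(x)\ge F(x'+d)-F(x')$.*
2. *$\langle F'(x+d),d\rangle\le F(x+d)-F(x)\le\langle F'(x),d\rangle$.*
3. *$\langle F'(x),x\rangle\le F(x)$, and $F(cx)\le cF(x)$.*

*Proof.* On the unit cube the gradient of each $F_v$ is nonnegative and nonincreasing [CCPV11]. Both extensions preserve this. The rest of (1), and (2), follow by adding $d$ one coordinate at a time and integrating. For (3), apply (2) between $\mathbf 0$ and $x$, and then between $x$ and $cx$. ∎

Fix an optimal solution $z$. Let $z^{(j)}$ agree with $z$ on the first $j$ coordinates and be zero elsewhere. Define

$$a_j=F(z^{(j)})-F(z^{(j-1)}),\qquad\text{so that } a_j\ge0\text{ and }\sum_ja_j=\mathrm{OPT}.$$

The following form of weak duality loses at most $a_j$ for an underpriced element $j$, however large its partial derivative is.

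**Lemma 2.2.** *Let $X\ge\mathbf 0$, $y\ge\mathbf 0$ and $\alpha\in[0,1]^{\mathcal N}$ satisfy $(A^Ty)_j\ge(1-\alpha_j)F'_j(X)$ for all $j$. Then*

$$\langle y,\mathbf 1\rangle+\chi F(X)\ge\mathrm{OPT}-\sum_j\alpha_ja_j .$$

*Proof.* Let $a'_j=F(X+z^{(j)})-F(X+z^{(j-1)})$. By Lemma 2.1, $a'_j\le z_jF'_j(X)$ and $a'_j\le a_j$. Since $Az\le\mathbf 1$,

$$\langle y,\mathbf 1\rangle\ge\sum_jz_j(A^Ty)_j\ge\sum_j(1-\alpha_j)a'_j\ge F(X+z)-F(X)-\sum_j\alpha_ja_j .$$

The difference $F(X+z)-F(X)$ is at least $\mathrm{OPT}-F(X)$, and it equals $\mathrm{OPT}$ when $F$ is linear. ∎

## 3 Continuous greedy with local prices

Fix $\varepsilon\in(0,1/4]$ and $K\ge2$, and define

$$\sigma=\frac{\varepsilon}{2Kk},\qquad L=\frac1\varepsilon\ln\frac{2}{\sigma\varepsilon}.$$

Note that $L\ge1/\varepsilon$ and $\sigma e^{\varepsilon L}=2/\varepsilon$. The algorithm in Figure 1 runs $P\ge L/\varepsilon$ *phases* of $R$ *steps* each. The integers $P$ and $R$ are specified together with the bidding rule.

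> **local-greedy**
>
> 1. $x\leftarrow(\varepsilon/\Delta)\mathbf 1$ and $y\leftarrow\mathbf 0$.
> 2. Repeat $P$ times:
>    - Repeat $R$ times:
>      - $g\leftarrow F'(x)$ and $\pi\leftarrow A^Ty$.
>      - The bidding rule chooses *requests* $u$ and *grants* $d$, with $\mathbf 0\le d\le u$.
>      - $x\leftarrow x+d$.
>      - $y_i\leftarrow y_i\,e^{L(Ad)_i}+L\sigma\sum_{j\sim i}u_jg_j$ for every $i$.
>    - $y\leftarrow e^{-L/P}y$.
> 3. Call step $t$ *stale* for $i$ if $\sum_{s>t}(Ad^s)_i>1+\varepsilon$. Obtain $\bar x$ from $x$ by removing every grant $d^t_j$ such that $t$ is stale for some $i\sim j$.
> 4. Return $\bar x/(1+3\varepsilon)$.
>
> **Figure 1.** Continuous greedy with depreciating prices.

We number the steps $t=0,\dots,T-1$, where $T=PR$. The vectors $x^t,y^t$ are the values at the start of step $t$, and $x^T,y^T$ are the values at the end of line 2. Other superscripts refer to the values used in that step.

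Apart from the bidding rule, a step takes $O(1)$ rounds. The stale steps of a constraint form an initial segment, so in line 3 each constraint sends a single index to its neighbors.

Let $V_h$ and $Y_h$ be the values of $F(x)$ and $\langle y,\mathbf 1\rangle$ after phase $h$, including its depreciation. Thus $V_0=F(x^0)$ and $Y_0=0$. Write $V=V_P$. We call a bidding rule *admissible* if it satisfies three conditions.

**(A)** In every step, $L(Ad)_i\le1$ for all $i$, and
$$\sum_iy_i\big(e^{L(Ad)_i}-1\big)\le L\big(F(x+d)-F(x)\big).$$

**(B)** For every step $t$, we have $\sum_{s\le t}u^s\le2Kx^t$.

**(C)** There are $e_1,\dots,e_P\ge0$ with $\sum_he_h\le4\varepsilon P\cdot\mathrm{OPT}$ such that, for every $h\ge1$,
$$Y_h+\chi(1+\varepsilon)V_h\ge\mathrm{OPT}-e_h .$$

**Theorem 3.1.** *With an admissible rule, local-greedy returns a feasible point of value at least $(1-1/e-O(\varepsilon))\mathrm{OPT}$. If $\chi=0$, the value is at least $(1-O(\varepsilon))\mathrm{OPT}$.*

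The total depreciation is a factor of $e^{-L}$. For any rule, admissible or not, unrolling the price update therefore gives

$$y_i^t\ \ge\ L\sigma e^{-L}\sum_{s<t}\Big(\sum_{j\sim i}u^s_jg^s_j\Big)\exp\Big(L\sum_{s<s'<t}(Ad^{s'})_i\Big). \tag{1}$$

For the rest of this section we assume that the rule is admissible. Define $b_h=\sigma k\sum_t\langle u^t,g^t\rangle$, where the sum is over the steps of phase $h$.

**Lemma 3.2.** *We have $\sum_hb_h\le\varepsilon V$, and for every $h\ge1$,*

$$e^{L/P}Y_h\le Y_{h-1}+L(V_h-V_{h-1}+b_h). \tag{2}$$

*In particular, $Y_P\le2LV$.*

*Proof.* Put $d^{-1}=x^0$. Condition (B) says that $\sum_{s\le t}u_j^s\le2K\sum_{s\le t}d_j^{s-1}$ for all $t$ and $j$. The sequence $g_j^t$ is nonnegative and nonincreasing in $t$. Summation by parts gives

$$\sum_t\langle u^t,g^t\rangle\le2K\sum_t\langle d^{t-1},F'(x^t)\rangle\le2KV,$$

where the last step uses Lemma 2.1(2) and telescoping. Hence $\sum_hb_h\le2K\sigma kV=\varepsilon V$.

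In one step, the multiplicative part of the update raises $\langle y,\mathbf 1\rangle$ by at most $L$ times the gain in $F$, by (A). The additive part raises it by at most $L\sigma k\langle u,g\rangle$, because an element has at most $k$ constraints. Summing over a phase gives (2). Summing over all phases gives $Y_P\le(1+\varepsilon)LV$. ∎

### 3.1 Feasibility of the packing constraints

**Lemma 3.3.** *$A\bar x\le(1+3\varepsilon)\mathbf 1$.*

*Proof.* Fix $i$, and let $t$ be the first step that is not stale for $i$. Every grant made to a neighbor of $i$ before step $t$ is removed. The initial point contributes at most $\varepsilon$ to the load of $i$. Step $t$ contributes at most $1/L\le\varepsilon$, by (A). The later steps contribute at most $1+\varepsilon$. ∎

**Lemma 3.4.** *$F(\bar x)\ge(1-\varepsilon)V$.*

*Proof.* Let $\bar d^t$ be the part of $d^t$ that is kept, and let $\bar x^t=x^0+\sum_{s<t}\bar d^s$. Then

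$$F(\bar x^{t+1})-F(\bar x^t)\overset{(a)}\ge F(x^t+\bar d^t)-F(x^t)\overset{(b)}\ge F(x^{t+1})-F(x^t)-\langle g^t,d^t-\bar d^t\rangle,$$

by (a) Lemma 2.1(1) and $\bar x^t\le x^t$, and (b) Lemma 2.1(2) and $F'(x^t+\bar d^t)\le g^t$. Hence $F(\bar x)\ge V-\Lambda$, where $\Lambda=\sum_t\langle g^t,d^t-\bar d^t\rangle$.

If $d_j^t$ is removed, then $t$ is stale for some $i\sim j$. In the bound (1) for $y_i^T$, the coefficient of $u_j^tg_j^t$ is then at least $L\sigma e^{\varepsilon L}=2L/\varepsilon$. Since $d\le u$, we get $Y_P\ge2L\Lambda/\varepsilon$. Lemma 3.2 now gives $\Lambda\le\varepsilon V$. ∎

### 3.2 Approximation ratio

**Lemma 3.5.** *We have $(1+2\varepsilon)V\ge(1-1/e-6\varepsilon)\mathrm{OPT}$. If $\chi=0$, then $(1+\varepsilon)V\ge(1-4\varepsilon)\mathrm{OPT}$.*

*Proof.* Define the gap $G_h=\mathrm{OPT}-V_h+Y_h/L$. Then $G_0\le\mathrm{OPT}$ and $G_P\ge\mathrm{OPT}-V$. From (2) and $e^{L/P}\ge1+L/P$,

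$$Y_h/P\le G_{h-1}-G_h+b_h. \tag{3}$$

If $\chi=0$, then summing (3) and using (C) gives $(1-4\varepsilon)\mathrm{OPT}\le V+\varepsilon V$.

In general, (C) gives $Y_h\ge\mathrm{OPT}-V_h-e_h-\varepsilon V$. Since $1/L\le\varepsilon$, this implies $(1+\varepsilon)Y_h\ge G_h-e_h-\varepsilon V$. Let $\theta=1/((1+\varepsilon)P)$. Substituting into (3),

$$(1+\theta)G_h\le G_{h-1}+\theta(e_h+\varepsilon V)+b_h .$$

The error terms are nonnegative and $\theta P\le1$. By induction on $h$, condition (C) and Lemma 3.2,

$$G_P\le(1+\theta)^{-P}\mathrm{OPT}+4\varepsilon\,\mathrm{OPT}+2\varepsilon V .$$

Finally $\theta\le\varepsilon$, so $(1+\theta)^{-P}\le\exp(-(1+\varepsilon)^{-2})\le1/e+2\varepsilon$. ∎

By Lemma 2.1(3), the scaling in line 4 loses at most a factor of $1+3\varepsilon$. Theorem 3.1 thus follows from Lemmas 3.3–3.5.

## 4 Local maximization with general packing constraints

Set $K=2$, $R=1$, $\mu=1/(2L)$ and $P=\lceil4L\varepsilon^{-1}\ln(3\Delta/\varepsilon)\rceil$. We use the rule in Figure 2, which takes $O(1)$ rounds per step.

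> **proportional-bids**
>
> 1. $\hat g\leftarrow F'((1+\mu)x)$.
> 2. If $\hat g_j>\pi_j$, call $j$ *active* and set $\alpha_j\leftarrow1-\pi_j/\hat g_j$. Otherwise set $\alpha_j\leftarrow0$.
> 3. $u_j\leftarrow\mu\alpha_jx_j$ and $d_j\leftarrow u_j$.
>
> **Figure 2.** The bidding rule for general packing constraints.

### 4.1 The load of the active elements

**Lemma 4.1.** *For every step $t$ and constraint $i$, we have $\sum_{j\text{ active}}A_{ij}x_j^t\le2$. Consequently $L(Ad^t)_i\le1$.*

*Proof.* The second claim follows from the first, because $d_j\le\mu x_j$ and only active elements grow. We prove the first by induction on $t$.

Let $J$ be the set of neighbors of $i$ that are active in step $t$, and assume that $J\ne\emptyset$. Let $\rho=\min_{j\in J}\hat g_j^t/A_{ij}$. Each $j\in J$ has $\hat g_j^t>\pi_j^t\ge A_{ij}y_i^t$, so $\rho>y_i^t\ge0$. For $s<t$ and $j\in J$ we also have $g_j^s\ge\hat g_j^t\ge\rho A_{ij}$.

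Put $\ell_s=\sum_{j\in J}A_{ij}d_j^s$ and $\ell=\sum_{s<t}\ell_s$. By induction, $L\ell_s\le1$ for $s<t$. Then

$$\rho>y_i^t\overset{(a)}\ge\rho\sigma e^{-L}\sum_{s<t}L\ell_s\exp\Big(L\sum_{s<s'<t}\ell_{s'}\Big)\overset{(b)}\ge\frac{\rho\sigma e^{-L}}2\big(e^{L\ell}-1\big),$$

by (a) inequality (1), and (b) the bound $w\ge(e^w-1)/2$ for $w\in[0,1]$ and telescoping. Hence $e^{L\ell}\le3e^L/\sigma\le e^{(1+\varepsilon)L}$, that is, $\ell\le1+\varepsilon$. The initial point adds at most $\varepsilon$, and $1+2\varepsilon\le2$. ∎

### 4.2 Admissibility and round count

**Lemma 4.2.** *The rule proportional-bids is admissible.*

*Proof.* *Condition (A).* The first part is in Lemma 4.1. For the second we follow the calculation of [MRWZ16]. By Cauchy–Schwarz and Lemma 4.1,

$$L(Ad)_i^2\le2L\mu^2\sum_jA_{ij}x_j\alpha_j^2=\sum_jA_{ij}d_j\alpha_j .$$

Therefore

$$\frac1L\sum_iy_i\big(e^{L(Ad)_i}-1\big)\overset{(a)}\le\sum_j\pi_jd_j(1+\alpha_j)\overset{(b)}\le\langle\hat g,d\rangle\overset{(c)}\le F(x+d)-F(x),$$

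by (a) $e^w-1\le w+w^2$ for $w\in[0,1]$, (b) $\pi_j=(1-\alpha_j)\hat g_j$ for active $j$, and (c) Lemma 2.1 and $x+d\le(1+\mu)x$.

*Condition (B).* We have $\sum_{s\le t}u^s=x^{t+1}-x^0\le(1+\mu)x^t$.

*Condition (C).* Lemma 4.1, applied to the box row of $j$, shows that $x_j$ grows only while $x_j\le2$. So $x_j\le3$ throughout. It starts at $\varepsilon/\Delta$, and step $t$ multiplies it by $1+\mu\alpha_j^t\ge e^{\mu\alpha_j^t/2}$. Hence

$$\sum_t\alpha_j^t\le4L\ln(3\Delta/\varepsilon)\le\varepsilon P .$$

For $1\le h<P$, phase $h$ ends just before step $h$. Apply Lemma 2.2 with $y^h$, $\alpha^h$ and $X=(1+\mu)x^h$. Since $F(X)\le(1+\varepsilon)V_h$, the inequality in (C) holds with $e_h=\sum_j\alpha_j^ha_j$. For $h=P$ it holds with $e_P=\mathrm{OPT}$. In total, $\sum_he_h\le(\varepsilon P+1)\mathrm{OPT}\le2\varepsilon P\cdot\mathrm{OPT}$. ∎

The number of steps is $P=O(\varepsilon^{-2}\log(k/\varepsilon)\log(\Delta/\varepsilon))$. After rescaling $\varepsilon$ by a constant, Theorem 3.1 gives the first algorithm of Theorem 1.1.

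## 5 Local maximization with column-sparse constraints

Now let $K\ge2$ be arbitrary, and set

$$P=\lceil L/\varepsilon\rceil,\qquad B=2\Big\lceil\frac1{\sigma\varepsilon}\Big\rceil,\qquad H=1+\log_K\Delta,\qquad R=B+\Big\lceil\frac{B+H/P}{\varepsilon}\Big\rceil .$$

Each element $j$ keeps a request size $r_j$, initially $\varepsilon/\Delta$, which carries over from phase to phase. Every element is *awake* at the start of each phase. The rule in Figure 3 again takes $O(1)$ rounds per step.

> **geometric-bids**
>
> 1. $u_j\leftarrow r_j$ if $j$ is awake, and $u_j\leftarrow0$ otherwise.
> 2. $\hat g\leftarrow F'(x+u)$ and $d\leftarrow\mathbf 0$.
> 3. Constraint $i$ *approves* its neighbor $j$ if $\sum_{j'}A_{ij'}u_{j'}\le\varepsilon/L$, where the sum is over all $j'\sim i$ with $g_{j'}/A_{ij'}\ge g_j/A_{ij}$.
> 4. An awake element $j$ *succeeds* if all its constraints approve it and $\hat g_j>(1+\varepsilon)\pi_j$. It then sets $d_j\leftarrow u_j$ and $r_j\leftarrow Kr_j$.
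> 5. Any other awake element *fails* and sets $r_j\leftarrow r_j/K$. After its $B$th failure in a phase, it *sleeps* for the rest of that phase.
>
> **Figure 3.** The bidding rule for column-sparse constraints.

### 5.1 Prices and requests

**Lemma 5.1.** *The rule geometric-bids satisfies (A) and (B).*

*Proof.* Among the neighbors that $i$ approves, consider one with the smallest ratio $g_j/A_{ij}$. Its sum in line 3 includes all the others, so $L(Ad)_i\le\varepsilon$. It follows that

$$\frac1L\sum_iy_i\big(e^{L(Ad)_i}-1\big)\le(1+\varepsilon)\langle\pi,d\rangle\le\langle\hat g,d\rangle\le F(x+d)-F(x),$$

where the last two inequalities use line 4 and $d\le u$. This proves (A).

For (B), we show that every $j$ maintains the invariant

$$\sum_{s<t}u_j^s+2r_j^t\le2Kx_j^t .$$

It holds for $t=0$. A success raises the left side by $(2K-1)r_j$ and the right side by $2Kr_j$. A failure changes the left side by $r_j-2(1-1/K)r_j\le0$ and leaves the right side unchanged. Nothing changes while $j$ sleeps. Since $u^t\le r^t$, condition (B) follows. ∎

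### 5.2 Duality at a random point

The next lemma shows that the sleeping elements are adequately priced, even if none of the requests that made them fail was granted.

**Lemma 5.2.** *Let $W_h$ be the set of elements that are awake at the end of phase $h$. Then*

$$Y_h+\chi(1+\varepsilon)V_h\ge(1-3\varepsilon)\mathrm{OPT}-\sum_{j\in W_h}a_j .$$

*Proof.* Let $x$ and $\pi=A^Ty$ denote the values at the end of the phase, just before depreciation. Let $p=\varepsilon/(2K)$. For the steps $t$ of the phase, take independent $\xi_t\in\{0,1\}$ with mean $p$, and define

$$X=x+\sum_t\xi_tu^t .$$

By (B), $\mathbb E[X-x]\le2Kp\,x=\varepsilon x$. Lemma 2.1 then gives

$$\mathbb E\,F(X)\le F(x)+\varepsilon\langle F'(x),x\rangle\le(1+\varepsilon)V_h . \tag{4}$$

Fix $j\notin W_h$. We claim that $F'_j(X)\le(1+\varepsilon)\pi_j$ with probability at least $1-\varepsilon$. Prices do not decrease within a phase, and $j$ failed $B$ times. There are two cases.

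*Case 1: in at least $B/2$ of the failures, some constraint did not approve $j$.* Let $t$ be such a step and $i$ such a constraint. By line 3,

$$\sum_{j'\sim i}u^t_{j'}g^t_{j'}\ge\frac{g_j^t}{A_{ij}}\cdot\frac\varepsilon L .$$

So step $t$ raises $(A^Ty)_j$ by at least $\sigma\varepsilon g_j^t$, which is at least $\sigma\varepsilon F'_j(X)$ because $X\ge x^t$. There are at least $1/(\sigma\varepsilon)$ such steps. Hence $\pi_j\ge F'_j(X)$ for every outcome of $X$.

*Case 2: in at least $B/2$ of the failures, $\hat g_j^t\le(1+\varepsilon)\pi_j^t$.* If $\xi_t=1$ for one of these steps, then $X\ge x^t+u^t$, and so

$$F'_j(X)\le\hat g_j^t\le(1+\varepsilon)\pi_j .$$

The probability that $\xi_t=0$ for all of them is at most $e^{-pB/2}\le e^{-k/\varepsilon}\le\varepsilon$. This proves the claim.

Depreciation multiplies the prices by $e^{-L/P}\ge1-\varepsilon$, and $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$. For each outcome of $X$, we may therefore apply Lemma 2.2 to the depreciated prices, with $\alpha_j=2\varepsilon$ if $F'_j(X)\le(1+\varepsilon)\pi_j$ and $\alpha_j=1$ otherwise. By the claim, $\mathbb E\,\alpha_j\le3\varepsilon$ for $j\notin W_h$. Taking expectations and using (4) completes the proof. ∎

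### 5.3 Admissibility and round count

**Lemma 5.3.** *Each element belongs to $W_h$ for at most $\varepsilon P$ phases $h$.*

*Proof.* A success of $j$ requires the approval of its box row, and hence $r_j\le\varepsilon/L\le\varepsilon$. So $r_j\le K\varepsilon$ throughout. Since $r_j$ starts at $\varepsilon/\Delta$, the successes of $j$ outnumber its failures by at most $H$. There are at most $PB$ failures, and thus at most $PB+H$ successes.

If $j\in W_h$, then $j$ succeeded at least $R-B\ge(PB+H)/(\varepsilon P)$ times in phase $h$. This can happen in at most $\varepsilon P$ phases. ∎

Lemmas 5.2 and 5.3 give condition (C) with $e_h=3\varepsilon\,\mathrm{OPT}+\sum_{j\in W_h}a_j$, so the rule is admissible. The number of steps is

$$PR=O\Big(\frac{H+PB}\varepsilon\Big)=O\Big(\frac{\log\Delta}{\varepsilon\log K}+\frac{Kk}{\varepsilon^5}\log\frac{Kk}\varepsilon\Big).$$

Together with Theorem 3.1, and after rescaling $\varepsilon$, this completes the proof of Theorem 1.1.

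## 6 Limits of local algorithms

### 6.1 Round count

Kuhn, Moscibroda and Wattenhofer [KMW16] proved that any constant-factor approximation of maximum fractional matching, even by a randomized algorithm, requires $\Omega(\log\Delta/\log\log\Delta)$ rounds on some graphs of maximum degree $\Delta$.

*Proof of Theorem 1.2(1).* Given a graph, create elements $(a,b)$ and $(b,a)$ for each edge $ab$. Each vertex $a$ has the constraint $\sum_bx_{ab}\le1$. Each vertex $b$ has a term that equals $1$ if some element $(a,b)$ is chosen and $0$ otherwise. The graph can simulate this network with constant overhead.

Let $\nu$ be the fractional matching number of the graph. Its bipartite double cover has an integral matching of size $2\nu$, so $\mathrm{OPT}\ge2\nu$. Given a feasible $x$, let

$$x'_{ab}=\frac{x_{ab}}{\max\{1,\sum_{a'}x_{a'b}\}} .$$

Then $\sum_{a,b}x'_{ab}=\sum_b\min\{1,\sum_ax_{ab}\}\ge F(x)$. The values $(x'_{ab}+x'_{ba})/2$ form a fractional matching of size at least $F(x)/2$, and they can be computed in $O(1)$ further rounds. The reduction thus preserves the ratio. ∎

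### 6.2 Approximation ratio

We build two instances that look the same locally and have different optima. This method goes back to Linial [L92]. Yoshida [Y11] uses a related argument for constraint satisfaction problems of bounded degree.

*Proof of Theorem 1.2(2).* We may assume that $\varepsilon<1/2$. Let $q=\lceil1/\varepsilon\rceil$ and $D=\lceil9\varepsilon^{-2}\ln q\rceil$.

For every $\gamma\geq 4$ there is a $qD$-regular graph of girth at least $\gamma$ on $(qD)^{O(\gamma)}$ vertices [ES63]. Take its bipartite double cover, and split each vertex on one side into $D$ vertices of degree $q$. The result is a bipartite graph $\mathcal H$ of girth at least $\gamma$. It has some number $M$ of *parts*, each of degree $qD$, and $MD$ *terms*, each of degree $q$.

Call a labeling of the edges of $\mathcal H$ by $[q]$ *balanced* if every part sees each label exactly $D$ times. A balanced labeling defines an instance as follows. Each part $w$ has elements $(w,1),\dots,(w,q)$ and the constraint $\sum_cx_{w,c}\le1$. A term $v$ equals $1$ if some edge $wv$ has a label $c$ such that $(w,c)$ is chosen, and it equals $0$ otherwise. The nodes are not told the labels.

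Each term meets each part at most once. Rounding the parts independently therefore preserves $F$ in expectation, so $\mathrm{OPT}$ is attained by choosing one label per part.

*An instance with $\mathrm{OPT}=MD$.* Split each part into $D$ vertices of degree $q$. By König's theorem, the resulting $q$-regular bipartite graph has a proper edge coloring with $q$ colors. This is a balanced labeling in which every term sees every label. Choosing label $1$ in all parts covers all terms.

*An instance with $\mathrm{OPT}<(1-1/e+\varepsilon)MD$.* Take a uniformly random balanced labeling, and fix a choice of one label per part. The edges that carry the chosen label form independent uniform $D$-subsets at the different parts. The expected number of covered terms is

$$\big(1-(1-1/q)^q\big)MD<(1-1/e+\varepsilon/2)MD .$$

Reveal these $MD$ edges one at a time. Exchanging one edge for another changes the number of covered terms by at most one, so the Doob martingale has differences at most one. By Azuma's inequality, the count exceeds its mean by $\varepsilon MD/2$ with probability at most $e^{-\varepsilon^2MD/8}<q^{-M}$. A union bound over the $q^M$ choices gives the required labeling.

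*Indistinguishability.* The two networks have the same number of nodes. In both, constraints and terms have degree $q$, and each element is adjacent to one constraint and $D$ terms. Both have girth at least $\gamma$, since contracting each constraint with its elements yields $\mathcal H$.

Assign identifiers and port numbers uniformly at random, and consider an algorithm that runs for $r<\gamma/2-3$ rounds. The ball of radius $r+2$ around any term $v$, in either network, is the same tree with the same inputs. Hence $\mathbb E\,F_v(x)$ is the same for all terms in both networks, and so is $\mathbb E\,F(x)$. By feasibility in the second instance, this common value is less than $(1-1/e+\varepsilon)MD$. For some assignment of identifiers and ports, the algorithm therefore misses the ratio $1-1/e+\varepsilon$ on the first instance. Since $n=qM\le(qD)^{O(\gamma)}$, we have $\gamma=\Omega(\log n)$ for fixed $\varepsilon$. ∎

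**Remark 6.1.** Logarithmically many rounds suffice for every fixed ratio $1-\varepsilon$, by the decomposition argument that [KMW06] use for LPs. In $O(\varepsilon^{-1}\log N)$ rounds, an $N$-node network can be randomly partitioned into clusters of weak diameter $O(\varepsilon^{-1}\log N)$, so that each node shares a cluster with all its neighbors with probability at least $1-\varepsilon$ [LS93, MPX13]. Let $U$ be the set of elements for which this happens. The instance restricted to $U$ splits across the clusters, and each cluster solves its piece exactly. By Lemma 2.1(1), the restriction of $z$ to $U$ has value at least $\sum_{j\in U}a_j$, whose expectation is at least $(1-\varepsilon)\mathrm{OPT}$.

## 7 Rounding the fractional solution locally

**Partition matroids.** Suppose the constraints are $\sum_{j\in\mathcal N_i}x_j\le c_i$, for disjoint parts $\mathcal N_i$ and positive integers $c_i$. Then $k=1$, and we can take $\Delta=\max\{2,\max_i|\mathcal N_i|/c_i\}$.

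Each constraint applies randomized pipage rounding [CCPV11] to its own part, without consulting $f$. While two coordinates $j,j'$ are fractional, it makes a mean-zero move that preserves $x_j+x_{j'}$ and makes one of them integral. If a single fractional coordinate remains, it is rounded up with probability equal to its value. The result is feasible because $c_i$ is an integer. The function $F$ is convex along each of these moves, so the rounded set $S$ satisfies $\mathbb E f(S)\ge F(x)$. This takes $O(1)$ rounds.

**Corollary 7.1.** *For fixed $\varepsilon>0$, a randomized LOCAL algorithm finds an independent set of a partition matroid with expected value at least $(1-1/e-\varepsilon)\mathrm{OPT}$ in $O(\log\Delta/\log\log\Delta)$ rounds. No constant ratio is possible in $o(\log\Delta/\log\log\Delta)$ rounds, and no constant ratio above $1-1/e$ is possible in $o(\log n)$ rounds.*

Submodular welfare is the special case in which the constraints are items and the terms are bidders. There $\Delta$ is the largest number of bidders interested in one item.

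**Packing constraints.** For general $A$, the schemes of [BKNS12, CVZ14] sample each element $j$ with probability $\Theta(x_j/k)$ and then let each constraint reject some of its own sampled elements. They produce a feasible set of expected value $\Omega(F(x)/k)$, and they take $O(1)$ rounds on our network. For fixed $k$, Theorem 1.1 therefore yields an integral constant-factor approximation in $O(\log\Delta/\log\log\Delta)$ rounds.
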